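# 2-ASP(Q) programs with weak constraints: A short proof of the complexity results

Claude

*Autonomous unpublished manuscript*

**Abstract.** ASP(Q) adds quantifiers over answer sets to Answer Set Programming, and 2-ASP$^w$(Q) is its variant with two quantifiers and weak constraints. Cuteri, Mazzotta and Ricca determined the complexity of coherence for ground programs with normal rules in this language. The problem is $\Sigma_2^P$-complete if the first quantifier is existential and $\Pi_2^P$-complete if it is universal, whatever the second quantifier is. We give a short proof that uses no program rewriting. Membership follows by exchanging two quantifiers in the definition of optimality, and one construction gives hardness for all four prefixes. In the same setting, these arguments also give the $\Delta_3^P$-completeness of brave reasoning for existential programs, and the complexity of coherence for every fixed prefix of two or more quantifiers.

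## 1 Introduction

Answer Set Programming (ASP) (Gelfond and Lifschitz 1991; Brewka et al. 2011) is a declarative approach to combinatorial search in which solutions are represented by the answer sets of a logic program. ASP(Q) (Amendola et al. 2019) lets one quantify over these answer sets, and so reaches every level of the Polynomial Hierarchy (PH). In ASP$^w$(Q) (Mazzotta et al. 2024) the quantified programs may contain weak constraints, and the quantifiers range over optimal answer sets.

Optimality is itself a universal statement, so one might expect weak constraints to cost a level of the PH. Cuteri et al. (2026, Theorem 3) proved that programs with two quantifiers nevertheless stay at the second level. Their membership proof treats three cases by translation into ASP(Q). For alternating quantifiers it clones the second subprogram, guards the clone against incoherence, encodes the comparison of costs by rules, and verifies the result with splitting sets. It then applies the rewritings of Mazzotta et al. (2024) and the complexity results of Amendola et al. (2019). Hardness is also divided into three cases, two of which rest on those papers.

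This paper proves the theorem directly from the semantics. Costs are totally ordered, so a single answer set dominates all the non-optimal ones. The inner quantified program can therefore be read both as an $\exists\forall$ statement and as a $\forall\exists$ statement, and we choose the reading that merges with the outer quantifier. For hardness, one weak constraint makes all optimal answer sets agree on the final test, so the inner quantifier is irrelevant. No earlier result on ASP(Q) or on weak constraints is used.

The same arguments yield the companion theorem on brave reasoning (Cuteri et al. 2026, Theorem 4), and they extend the coherence theorem to longer fixed prefixes. All results concern ground programs with normal rules.

## 2 Background

We use the language of Cuteri et al. (2026, Section 2). Input programs are ground, as is implicit in their theorems: with variables, coherence of a single normal program is already NEXP-complete (Dantsin et al. 2001).

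### 2.1 Answer Set Programming

**Syntax.** Literals are atoms $a$ and negated atoms ${\sim}a$. A *program* is a finite set of

- *rules* $h\leftarrow B$,
- *hard constraints* $\leftarrow B$, and
- *weak constraints* $\leftarrow^\omega B\ [w@l,\vec t\,]$.

Here $h$ is an atom, the *body* $B$ is a conjunction of literals, and $\vec t$ is a possibly empty tuple of constants. The *weight* $w$ and the *level* $l$ are integers of either sign, written in binary. A program is *stratified* if its rules have no recursion through negation. We write $B_P$ for the Herbrand base of $P$.

**Semantics.** An *interpretation* is a set $I\subseteq B_P$. The *reduct* of $P$ by $I$ is obtained from the rules of $P$ by deleting those that contain some ${\sim}a$ with $a\in I$, and erasing the negative literals from the rest. If $I$ is the least model of the reduct and falsifies the body of every hard constraint, then $I$ is an *answer set*. The answer sets form the set $AS(P)$, and $P$ is *coherent* if it has one.

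The cost of $I$ at level $l$ is the sum of $w$ over the distinct triples $(w,l,\vec t\,)$ of weak constraints whose body is true in $I$. Let $c_P(I)$ be the vector of these costs over the levels occurring in $P$, highest level first. Vectors are compared in the lexicographic order, which is total. An answer set $N$ *dominates* an answer set $M$ if $c_P(N)<c_P(M)$. The undominated answer sets, that is, those of least cost, are *optimal*. They form the set $OptAS(P)$, which is nonempty whenever $P$ is coherent.

### 2.2 ASP with Two Quantifiers

A 2-ASP$^w$(Q) program has the form
$$\Pi=\Box_1P_1\,\Box_2P_2:C:C^\omega,\qquad \Box_1,\Box_2\in\{\exists^{st},\forall^{st}\}.$$
The programs $P_1$ and $P_2$ may contain weak constraints, called *local*. The program $C$ is stratified and may contain hard constraints. The set $C^\omega$ consists of *global* weak constraints over $B_{P_1}$. We call $\Pi$ *existential* or *universal* according to $\Box_1$.

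For $M\subseteq B_P$, let
$$\mathit{fix}_P(M)=\{a\leftarrow\ \mid a\in M\}\cup\{\leftarrow a\mid a\in B_P\setminus M\}.$$
We say that $M$ *satisfies* $C$ if $C\cup \mathit{fix}_P(M)$ is coherent. Coherence of quantified programs does not depend on $C^\omega$, which we omit when it is not needed. It is defined in two steps.

- $\exists^{st}P:C$ (resp. $\forall^{st}P:C$) is coherent if some (resp. every) $M\in OptAS(P)$ satisfies $C$.
- Let $\Pi_M$ denote $\Box_2\,(P_2\cup \mathit{fix}_{P_1}(M)):C$. An existential (resp. universal) $\Pi$ is coherent if $\Pi_M$ is coherent for some (resp. every) $M\in OptAS(P_1)$.

For existential $\Pi$, the *quantified answer sets* are the $M\in OptAS(P_1)$ for which $\Pi_M$ is coherent. They form the set $QAS(\Pi)$, and those that minimize $c_{P_1\cup C^\omega}$ are *optimal*.

Atoms that do not occur in the input are false in all answer sets, and constraints $\leftarrow a$ on them are vacuous. We disregard both, so interpretations and the programs $\mathit{fix}_P(M)$ have polynomial size.

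**Observation 1.** *Given $P$, $C$ and $M$, one can in polynomial time compute $c_P(M)$, test whether $M\in AS(P)$, and test whether $M$ satisfies $C$.*

The first task is a summation, and the second is a least-model computation followed by a check of the constraints. For the third, the rules of $C\cup \mathit{fix}_P(M)$ are stratified. One computes their unique answer set stratum by stratum and checks the hard constraints on it (see Dantsin et al. 2001).

### 2.3 Complexity Classes

A condition on an input $z$ is in $\Sigma_2^P$ iff it can be written as $\exists u\,\forall v\,R(z,u,v)$, where $u,v$ have polynomial length and $R$ is decidable in polynomial time (Stockmeyer 1976; Wrathall 1976). Thus $\Sigma_2^P$ contains coNP. By merging like quantifiers, it is closed under conjunction and under existential quantification over strings of polynomial length. The class $\Pi_2^P$ consists of the complements, and $\Delta_3^P$ is polynomial time with a $\Sigma_2^P$ oracle.

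Let $\psi$ be a DNF formula over disjoint sets of variables $X=\{x_1,\dots,x_n\}$ and $Y$. Call an assignment $\tau:X\to\{0,1\}$ *good* if $\psi(\tau,\sigma)$ is true for every assignment $\sigma$ to $Y$. We use two standard complete problems.

- **(A)** Deciding whether $\psi$ has a good assignment is $\Sigma_2^P$-complete (Stockmeyer 1976; Wrathall 1976).
- **(B)** Given $\psi$ that has a good assignment, let $\tau$ be the good assignment for which $(\tau(x_1),\dots,\tau(x_n))$ is lexicographically greatest. Deciding whether $\tau(x_n)=1$ is $\Delta_3^P$-complete (Krentel 1992).

Requiring DNF loses nothing. An arbitrary $\psi$ can be replaced by the negation of the Tseitin CNF of $\neg\psi$, with the auxiliary variables added to $Y$, and the good assignments stay the same. Problem (B) is needed only for brave reasoning.

## 3 Complexity Results for 2-ASP$^w$(Q)

We prove membership and hardness for coherence, and then turn to brave reasoning. The upper bounds come from the following exchange of quantifiers.

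**Lemma 1.** *For either quantifier $\Box$, coherence of ground programs $\Box P:C$ is in $\Sigma_2^P\cap\Pi_2^P$.*

*Proof.* Let $S\subseteq AS(P)$. For interpretations $M$ and $N$, let $R(M,N)$ state that $M\in S$ and that $N$ is not an answer set of $P$ dominating $M$. We claim that
$$S\cap OptAS(P)\neq\emptyset\iff\exists M\,\forall N\ R(M,N)\iff\forall N\,\exists M\ R(M,N).\tag{1}$$

The first equivalence is the definition of optimality, and $\exists\forall$ always implies $\forall\exists$. Suppose that $\forall N\,\exists M\,R(M,N)$. Then $S$ is nonempty, so $P$ has an optimal answer set $N$. For this $N$ we obtain $M\in S$ with $c_P(M)\le c_P(N)$. Hence $M$ is optimal too, which proves (1).

Now $\exists^{st}P:C$ is coherent iff the conditions in (1) hold for the set $S$ of answer sets that satisfy $C$. Likewise, $\forall^{st}P:C$ is incoherent iff they hold for the set $S$ of answer sets that do not satisfy $C$. In both cases $R$ is decidable in polynomial time by Observation 1. So (1) places the condition in $\Sigma_2^P\cap\Pi_2^P$, a class closed under complement. ∎

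**Theorem 1 (Membership).** *For either choice of $\Box_2$, coherence of ground 2-ASP$^w$(Q) programs is in $\Sigma_2^P$ when $\Box_1=\exists^{st}$, and in $\Pi_2^P$ when $\Box_1=\forall^{st}$.*

*Proof.* An existential $\Pi$ is coherent (resp. a universal $\Pi$ is incoherent) iff
$$\exists M\ \big[\,M\in OptAS(P_1)\ \text{ and }\ \Pi_M\text{ is coherent (resp. incoherent)}\,\big].\tag{2}$$
The first conjunct says that $M$ is an answer set and that no answer set dominates it, so it is in coNP by Observation 1. The second is in $\Sigma_2^P$ by Lemma 1. Hence the bracketed condition is in $\Sigma_2^P$, and so is (2). ∎

**Theorem 2 (Hardness).** *For either choice of $\Box_2$, coherence of ground 2-ASP$^w$(Q) programs is $\Sigma_2^P$-hard when $\Box_1=\exists^{st}$, and $\Pi_2^P$-hard when $\Box_1=\forall^{st}$.*

*Proof.* Let $\psi$ be an instance of (A). We use an atom $\mathit{sat}$ and two atoms $z,z'$ for each variable $z$. For a set $Z$ of variables, put
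$$\mathit{guess}(Z)=\{z\leftarrow{\sim}z',\ \ z'\leftarrow{\sim}z\mid z\in Z\}.$$
Its answer sets are the sets $I_\tau=\{z\mid\tau(z)=1\}\cup\{z'\mid\tau(z)=0\}$, one for each assignment $\tau$ to $Z$. For a disjunct $D$ of $\psi$, let $D^*$ be $D$ with each $\neg z$ replaced by $z'$. In polynomial time we construct
$$
\begin{aligned}
P_1&=\mathit{guess}(X),\\
P_2&=\mathit{guess}(Y)\cup\{\mathit{sat}\leftarrow D^*\mid D\text{ a disjunct of }\psi\}\cup\{\leftarrow^\omega \mathit{sat}\ [1@1]\},\\
C^+&=\{\leftarrow{\sim}\mathit{sat}\},\qquad C^-=\{\leftarrow \mathit{sat}\}.
\end{aligned}
$$

Every answer set $I_\tau$ of $P_1$ is optimal. The program $P_\tau=P_2\cup \mathit{fix}_{P_1}(I_\tau)$ has exactly one answer set for each assignment $\sigma$ to $Y$. It is $I_\tau\cup I_\sigma\cup\{\mathit{sat}\}$, of cost 1, if $\psi(\tau,\sigma)$ is true. Otherwise it is $I_\tau\cup I_\sigma$, of cost 0.

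If $\tau$ is good, every answer set of $P_\tau$ contains $\mathit{sat}$. If $\tau$ is not good, the least cost is 0, and no optimal answer set contains $\mathit{sat}$. Since $OptAS(P_\tau)\ne\emptyset$, for either $\Box_2$ we have
$$
\begin{aligned}
\Box_2P_\tau:C^+\text{ is coherent}&\iff\tau\text{ is good},\\
\Box_2P_\tau:C^-\text{ is coherent}&\iff\tau\text{ is not good}.
\end{aligned}\tag{3}
$$
Thus $\exists^{st}P_1\Box_2P_2:C^+$ is coherent iff $\psi$ has a good assignment, and $\forall^{st}P_1\Box_2P_2:C^-$ is coherent iff it has none. These are reductions from (A) and from its complement. ∎

**Theorem 3 (Completeness; Cuteri et al. 2026).** *For either choice of $\Box_2$, coherence of ground 2-ASP$^w$(Q) programs is $\Sigma_2^P$-complete when $\Box_1=\exists^{st}$, and $\Pi_2^P$-complete when $\Box_1=\forall^{st}$.*

*Proof.* Combine Theorems 1 and 2. ∎

The membership proof uses the syntax of programs only through Observation 1. It therefore applies unchanged to extensions in which those three tasks remain polynomial, such as non-recursive aggregates.

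*Brave reasoning* asks, given an existential $\Pi$ and an atom $a$, whether $a$ belongs to some optimal quantified answer set of $\Pi$.

**Theorem 4 (Cuteri et al. 2026).** *For either choice of $\Box_2$, brave reasoning for ground existential 2-ASP$^w$(Q) programs is $\Delta_3^P$-complete.*

*Proof.* (Hardness) Let $\psi$ be an instance of (B), and take $\exists^{st}P_1\Box_2P_2:C^+:C^\omega$ with $P_1,P_2,C^+$ as above and
$$C^\omega=\{\leftarrow^\omega x_i'\ [1@(n+1-i)]\mid 1\le i\le n\}.$$
By (3), the quantified answer sets are the $I_\tau$ with $\tau$ good. The cost of $I_\tau$ is $(1-\tau(x_1),\dots,1-\tau(x_n))$. So the only optimal one comes from the lexicographically greatest good $\tau$, and it contains $x_n$ iff $\tau(x_n)=1$.

(Membership) Write $c=c_{P_1\cup C^\omega}$. The condition $M\in QAS(\Pi)$ is the bracket in (2), so it is in $\Sigma_2^P$. For a given vector $v$, a $\Sigma_2^P$ oracle can therefore decide whether some $M\in QAS(\Pi)$ has $c(M)\le v$, with or without the further requirement $a\in M$.

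Let $d$ be the number of levels in $P_1\cup C^\omega$, and let $W$ be the sum of the absolute values of its weights. After adding $W$ to each entry, cost vectors are $d$-digit numbers in base $2W+1$, in their usual order. With polynomially many queries, binary search either finds the least cost $v^*$ of a quantified answer set or shows that there is none. In the latter case we answer no. Otherwise one more query, with $v=v^*$ and $a\in M$, gives the answer. ∎

Cuteri et al. (2026) derive the hardness part of Theorem 4 from programs without local weak constraints. For such programs with prefix $\exists^{st}\exists^{st}$, the condition $M\in QAS(\Pi)$ is in NP, so the search above needs only an NP oracle. Unless the PH collapses, hardness for this prefix thus requires a local weak constraint, which the reduction above supplies.

## 4 Beyond Two Quantifiers

Cuteri et al. (2026) leave longer prefixes to future work. For coherence, the preceding proofs cover these as well. The semantics is recursive (Mazzotta et al. 2024): an existential (resp. universal) program $\Box_1P_1\cdots\Box_mP_m:C$ is coherent if
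$$\Box_2\,(P_2\cup \mathit{fix}_{P_1}(M))\,\Box_3P_3\cdots\Box_mP_m:C$$
is coherent for some (resp. every) $M\in OptAS(P_1)$.

**Theorem 5.** *Fix a prefix $\Box_1\cdots\Box_m$ with $m\ge2$, and let $k$ be the number of maximal blocks of equal quantifiers in $\Box_1\cdots\Box_{m-1}$. Coherence of ground ASP$^w$(Q) programs with this prefix, and with subprograms as in Section 2, is $\Sigma_{k+1}^P$-complete when $\Box_1=\exists^{st}$, and $\Pi_{k+1}^P$-complete when $\Box_1=\forall^{st}$.*

*Proof.* (Membership) For $j\ge2$, the class $\Sigma_j^P$ contains coNP and has the two closure properties of Section 2.3. By the argument for (2), if coherence for some prefix is in $\Sigma_j^P$ (resp. $\Pi_j^P$), it stays there when $\exists^{st}$ (resp. $\forall^{st}$) is prepended. Start from $\Box_m$ and prepend the $k$ blocks from the inside out. By Lemma 1, the innermost block leaves the problem at level 2. Each further block adds at most one level, since $\Sigma_j^P\cup\Pi_j^P\subseteq\Sigma_{j+1}^P\cap\Pi_{j+1}^P$.

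(Hardness) Let $Q_1,\dots,Q_k\in\{\exists,\forall\}$ be the types of the blocks. Let $\psi$ be a DNF formula over $X$ and $Y$, with $X$ partitioned into $X_1,\dots,X_k$. Consider
$$Q_1X_1\cdots Q_kX_k\,\forall Y\,\psi\ \text{ if }Q_k=\exists,\qquad Q_1X_1\cdots Q_kX_k\,\exists Y\,\neg\psi\ \text{ if }Q_k=\forall.$$
Deciding the truth of such formulas is complete for the claimed class (Stockmeyer 1976; Wrathall 1976).

Give the first quantifier of block $i$ the program $\mathit{guess}(X_i)$. Give the other quantifiers of the block the empty program, so that each ranges only over the interpretation already fixed. The first $m-1$ quantifiers then choose $I_\tau$ exactly as $Q_1X_1\cdots Q_kX_k$ choose $\tau$. Give $\Box_m$ the program $P_2$ from the proof of Theorem 2, and take $C=C^+$ if $Q_k=\exists$ and $C=C^-$ otherwise. By (3), the resulting program is coherent iff the formula is true. ∎

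## 5 Related Work

Amendola et al. (2019) established the complexity of ASP(Q) without weak constraints. For two quantifiers with weak constraints, Mazzotta et al. (2024) proved second-level hardness and third-level membership in general. They also proved completeness in special cases, including one with two existential quantifiers.

Theorems 1–4 are due to Cuteri et al. (2026), whose proof is the closest to ours and the only earlier one we know for the general case. Two of our ideas have counterparts there. Their clone of $P_2$ lets the outer quantifier choose an optimal inner answer set against which the others are compared. This is the role of $N$ in (1), where it needs no encoding. Their reduction for $\forall^{st}\forall^{st}$ also penalizes an atom that records the value of a formula, and we use that device for all prefixes at once. In probabilistic ASP, Azzolini et al. (2026, Theorems 2 and 3) similarly observe that a weak constraint on the query makes its lower and upper probabilities coincide.

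Weak constraints were introduced and analyzed by Buccafurri et al. (2000). The bound in Lemma 1 is not new in itself, since their binary search technique even gives membership in $\Delta_2^P$. What we add is that this weaker bound, proved by (1), is all that Theorem 1 needs. The proof of Theorem 4 follows the standard pattern of binary search and reduction from a lexicographic optimum (Krentel 1992; Buccafurri et al. 2000). Its membership part is the argument of Mazzotta et al. (2024) and Cuteri et al. (2026).

## 6 Conclusion

The complexity of coherence for ground 2-ASP$^w$(Q) programs follows from two facts about optimal answer sets. The quantifiers in (1) commute, which keeps the problem at the second level of the PH. A single weak constraint makes all optimal answer sets agree on a chosen atom, which gives hardness whatever the inner quantifier is. The same facts account for brave reasoning, and they show that in any fixed prefix of two or more quantifiers the last one has no effect on the complexity of coherence.
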